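\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\bV}{\bar V}

\begin{document}
\title{When can belief tree search beat the mean MDP?\\
A complexity threshold for Dirichlet beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Dirichlet belief with large counts changes slowly, so one may hope that its belief tree is easy to search. We determine when this is so. Let $H$ be the effective horizon, $N$ the number of state-action pairs and $n$ the smallest total count. We first show that solving the mean MDP, with no search at all, has normalised error $O(H/n)$, whatever the number of states. We then ask whether polynomial time suffices to do substantially better. The answer changes at $n\asymp H\log N/\log\log N$. Well above this threshold, the error bound can be reduced by any constant factor in polynomial time. Well below it, an error of order $\min\{1,H/n\}$ is unavoidable in polynomial time unless the exponential time hypothesis fails. For every fixed ratio $n/H$, avoiding it is PSPACE-hard.
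\end{abstract}

\section{Introduction}

Bayes-optimal behaviour in an unknown Markov decision process (MDP) is obtained by planning in a tree of future beliefs~\cite{duff}. Dimitrakakis~\cite{dim} studied branch and bound methods for this tree, in which a leaf is bounded from below by the value of the policy that is optimal for its mean MDP. He also observed that the mean of a Dirichlet belief is a martingale with small steps, and suggested that this smoothness should let the search stop at a smaller depth.

Smoothness, however, also makes the mean MDP at the root more accurate, and so raises the standard that a search has to meet. This paper asks how much an efficient search can add to the mean MDP. We allow arbitrary polynomial-time planners and place no restriction on the branching factor.

The rest of this section fixes the setting. Section~\ref{sec:main} states the results and outlines the arguments, and Section~\ref{sec:related} discusses earlier work. Complete proofs are in the Appendix.

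\subsection{MDPs with Dirichlet Beliefs}

The state set $\CS$ and the action set $\CA$ are finite, and $x=(s,a)$ denotes a state-action pair. The rewards $r(x)\in[0,1]$ and the discount factor $\gamma\in(0,1)$ are known. The transition distributions of different pairs are independent under the belief. That of $x$ is Dirichlet with parameters $\psi_x(s')\ge0$ and total count $n_x=\sum_{s'}\psi_x(s')>0$. A zero parameter excludes the transition.

Suppose that before time $t$ the pair $x$ has been used $\nu_t(x)$ times, and has led to $s'$ on $\nu_t(x,s')$ of them. The predictive distribution is then
\[
P_t(s'\mid x)=\frac{\psi_x(s')+\nu_t(x,s')}{n_x+\nu_t(x)} .
\]
We write $P_tf(x)=\sum_{s'}P_t(s'\mid x)f(s')$. A policy may be randomised and may depend on the whole history. Its value is normalised to lie in $[0,1]$:
\[
V^\pi=(1-\gamma)\,\E\sum_{t\ge0}\gamma^t r(x_t),
\qquad s_{t+1}\sim P_t(\cdot\mid x_t).
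\]
The initial state $s_0$ is fixed, and $V^*=\max_\pi V^\pi$ is the Bayes-optimal value. A \emph{branch} is the set of policies with a given first action. Its \emph{regret} is $V^*$ minus the best value in it.

\subsection{The Mean MDP}

The mean MDP has transitions $P_0$. Let $\bV$ be its normalised optimal value function and $\bar\pi$ an optimal stationary policy for it. The lower bound used in~\cite{dim} is $v_L=V^{\bar\pi}$. Define
\[
A(x)=\bV(s)-(1-\gamma)r(x)-\gamma P_0\bV(x)\ge0,
\qquad D_t(x)=(P_t-P_0)\bV(x).
\]
Telescoping $\gamma^t\bV(s_t)$ shows that, for every policy,
\begin{equation}\label{eq:identity}
V^\pi-\bV(s_0)=\E\sum_{t\ge0}\gamma^t\bigl(\gamma D_t(x_t)-A(x_t)\bigr).
\end{equation}
Thus a policy gains by revisiting pairs that have turned out well, and pays for departing from the mean MDP's optimal actions.

\section{Complexity of improving on the mean MDP}\label{sec:main}

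We first bound the error of using no search. We then give an algorithm that improves on this bound when the counts are large enough, and finally show that the condition on the counts is of the right order.

\subsection{Assumptions and Notation}

Throughout,
\[
H=\frac1{1-\gamma},\qquad N=|\CS||\CA|\ge3,\qquad
n=\min_x n_x,\qquad \lambda=\frac Hn .
\]
An instance is given by explicit tables of rational numbers. Constants hidden by $O(\cdot)$ are absolute. The symbols $\E_t$ and $\Var_t$ refer to the history up to and including $x_t$.

For any fixed $f$, the vector $P_tf$ changes only in the coordinate $x_t$, where
\begin{equation}\label{eq:step}
P_{t+1}f(x_t)-P_tf(x_t)=\frac{f(s_{t+1})-P_tf(x_t)}{n_{x_t}+\nu_t(x_t)+1}.
\end{equation}
So $P_tf$ is a martingale under every policy. This is the smoothness property noted in~\cite{dim}.

\subsection{No Search}

Bounding each step in~\eqref{eq:step} by its largest possible size gives an error of $O(H^2/n)$. One factor of $H$ can be removed.

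\begin{theorem}\label{thm:mean}
For every instance,
$\;\bV(s_0)-2\lambda\le v_L\le V^*\le\bV(s_0)+2\lambda$.
\end{theorem}

\begin{proof}[Proof outline]
We bound $|D_t(x_t)|$ by the Euclidean norm of the whole vector $D_t$. By~\eqref{eq:step}, this norm is controlled by the total variance of $\bV(s_t)$ along the trajectory. That variance is $O(1)$ over one horizon, however many pairs share it.
\end{proof}

The order $\lambda$ is attained with two states (Remark~\ref{rem:tight}). Counts only grow, so Theorem~\ref{thm:mean} applies at every node of the belief tree, and gives upper and lower bounds that need no sampling. A full search to depth $d$ with mean MDP values at the leaves therefore has error at most $2\lambda\gamma^d$. Gaining a constant factor in this way takes depth of order $H$, and hence a tree of exponential size. The question is whether polynomial time can achieve the same gain.

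\subsection{Search with a Small Memory}

Call $e(x,s')=\bV(s')-P_0\bV(x)\in[-1,1]$ the \emph{surprise} of a transition. Then $D_t(x)$ is the sum of past surprises at $x$, divided by $n_x+\nu_t(x)$. Algorithm~\ref{alg:memory} keeps a coarse record of the large surprises only. It plans in the mean MDP, treating this record as an additional reward.

\begin{algorithm}[ht]
\caption{Search with a small memory ($1/\theta\ge2$ an integer)}
\label{alg:memory}
\begin{algorithmic}[1]
\STATE Solve the mean MDP to obtain $\bV$, $\bar\pi$, $A$ and $e$.
\STATE Let $c(x,s')$ be $e(x,s')$ clipped to $[-\theta,\theta]$, and put
$h(x,s')=e(x,s')-c(x,s')+\sum_{s''}P_0(s''\mid x)c(x,s'')$.
\STATE Put $R=\theta^{-2}$. Let $\CM$ consist of the vectors $m\in(\theta^2\mathbb Z)^{\CS\times\CA}$ with $\|m\|_1\le R$, and an absorbing element $\bot$ with $\bot(x)=0$ for all $x$.
\STATE The memory starts at $m_0=0$. After a transition $(x,s')$, round $h(x,s')$ without bias to a neighbouring point of $\theta^2\mathbb Z$, and add the result to $m(x)$. If the norm exceeds $R$, the memory becomes $\bot$.
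\STATE Compute the optimal discounted sum $G(s,m)$ in the known MDP on $\CS\times\CM$ with state transitions $P_0$ and one-step payoff $\gamma m(x)/n_x-A(x)$.
\RETURN $\hat V=\bV(s_0)+G(s_0,0)$, and the policy $\hat\pi$ that acts optimally for this MDP during the first $\lceil H/\theta^3\rceil$ steps and follows $\bar\pi$ afterwards.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:algorithm}
For every $\epsilon\in(0,1)$ there are $\theta$ and $C_\epsilon$ such that, whenever
\[
n\ge C_\epsilon\,H\,\frac{\log N}{\log\log N},
\]
Algorithm~\ref{alg:memory} satisfies $|\hat V-V^*|\le\epsilon\lambda$ and $V^*-V^{\hat\pi}\le\epsilon\lambda$. Its running time is $N^{O(\epsilon^{-16})}$ times a polynomial in the input length.
\end{theorem}

The proof has two parts. Both concern the payoff of line~5 under the true predictive dynamics $P_t$:
\[
J^\pi=\E\sum_{t\ge0}\gamma^t\bigl(\gamma m_t(x_t)/n_{x_t}-A(x_t)\bigr).
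\]

\begin{lemma}\label{lem:memory}
If $\lambda\le\theta^3$, then $|V^\pi-\bV(s_0)-J^\pi|=O(\theta^{1/4})\lambda$ for every policy $\pi$, including policies that observe the memory.
\end{lemma}

\begin{proof}[Proof outline]
At each visit to a pair, the process $\bV(s_t)$ is at the same level. A bounded process that is nearly a supermartingale has bounded local time at any level. Hence small surprises cannot accumulate at one pair. Large surprises are few, since the total variance is bounded.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\pi^*$ be Bayes-optimal. If $\lambda\le\theta^{10}\log\log N/(480\log N)$, then
\[
J^{\pi^*}\le G(s_0,0)+4\theta\lambda
\quad\text{and}\quad
J^{\hat\pi}\ge G(s_0,0)-4\theta\lambda .
\]
\end{lemma}

\begin{proof}[Proof outline]
We repeat the argument of Theorem~\ref{thm:mean} for $G$. The function to which $P_t-P_0$ is applied now depends on the memory, and so on the past data. We therefore control all $N^{O(\theta^{-4})}$ candidates at once, by an exponential martingale inequality.
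\end{proof}

The factor $\log N/\log\log N$ is the size of the largest of polynomially many Poisson variables of constant mean. It measures how often the agent may have hit a rare set of states, when that set is chosen after seeing the data. The next result shows that this effect is a real obstacle.

\subsection{Lower Bounds}

Consider two tasks: estimating $V^*$ within $c_0\lambda$, and selecting a branch with regret at most $c_0\lambda$.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c_0>0$ such that the following hold for both tasks.
\begin{enumerate}
\item[(a)] For every fixed integer $\kappa\ge1$, the task is PSPACE-hard, under polynomial-time Turing reductions, on instances with $n_x=\kappa H$ for all $x$.
\item[(b)] Let $\kappa(N)=o(\log N/\log\log N)$ be a positive integer function computable in time polynomial in $N$. Suppose that the task has a polynomial-time algorithm on instances with $n_x=\kappa(N)H$ for all $x$. Then every problem in PSPACE can be solved in time $2^{O(\ell^\alpha)}$ on inputs of length $\ell$, for every $\alpha>0$. In particular, the exponential time hypothesis~\cite{ip} fails.
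\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline]
The agent assigns values to the variables of a formula. For each literal that it makes true, it may sample a pair with a very large support. The outcomes serve as keys: an outcome seen once recurs with probability about $1/n$, whereas a given unseen outcome is practically unobtainable.

A random clause is then drawn. The agent chooses one of its literals and enters a room that is opened by a set of $O(\kappa)$ keys of that literal. The room holds a fair gamble, which may turn out to be favourable by an amount of order $\lambda$. To profit, the agent must get back in within one horizon, and this is possible only if it had seen the keys before choosing the room. The value thus measures the probability that the clause is satisfied.
\end{proof}

The constant $c_0$ does not depend on $\kappa$. So below the threshold the mean MDP has the best worst-case guarantee of any efficient planner, up to an absolute factor. If the counts are only promised to exceed some $n\le H$, the case $\kappa=1$ shows that a constant error is unavoidable.

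\begin{remark}
Zero parameters are not essential. Adding $\alpha/|\CS|$ to every parameter changes each predictive distribution by at most $\alpha/n$ in total variation, and hence each value by at most $\alpha\lambda$.
\end{remark}

\section{Conclusions and related work}\label{sec:related}

The use of Dirichlet smoothness to shorten the belief tree, and the bound $v_L$, come from~\cite{dim}. The closest quantitative result we know is due to Kolter and Ng~\cite{kn}. They show, for a finite horizon, that a reward bonus of order $H^2/n$ makes the mean MDP optimistic for the Bayes-optimal value. In our normalisation this is an error of $O(H^2/n)$. Theorem~\ref{thm:mean} improves it to the correct order. Ross et al.~\cite{ross} use a related stability property to cap the counts.

Our total variance argument is adapted from the analysis of sample complexity in MDPs~\cite{lh,amk}. In that setting, planning in an empirical model loses $\tilde O(\sqrt{H/n})$ against an agent that knows the MDP~\cite{aky}. The loss here is quadratically smaller, because the Bayes-optimal agent also has to learn. For a fixed policy, expansions of the value in the inverse counts were studied by Mannor et al.~\cite{mannor}.

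Other ways of shrinking the belief tree include branching on sampled policies~\cite{grover} and abstracting the belief~\cite{as}. The cost of the first is exponential in the number of stages, and that of the second depends on a cover of the belief simplex. Algorithm~\ref{alg:memory} is also an abstraction, but it stores a number of entries that depends only on $\epsilon$. Its randomised counters are in the spirit of Morris~\cite{morris}, and the local time bound is a discrete form of Tanaka's formula.

Planning under partial observability has long been known to be PSPACE-hard~\cite{pt}. Storing a truth assignment in what the agent has observed is an idea used for the Canadian traveller problem~\cite{fried}. There, one observation settles the status of an edge. In Theorem~\ref{thm:hard} the unknown distributions are independent, and no observation moves a predictive probability by more than $1/n$. The keys are what make a reduction possible under this restriction. The gap comes from the theorem of Condon et al.~\cite{cfls}.

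We have located, up to constant factors, the count size at which efficient planning starts to improve on the mean MDP by arbitrary factors. The results are worst-case, and they assume known rewards. The exponent in Theorem~\ref{thm:algorithm} has not been optimised and is far too large for practical use. The hard instances have many parameters much smaller than one, and we do not know the threshold when every positive parameter is at least one.

\appendix
\section{Proofs of the main results}

Let $\tau$ be a random time, independent of everything else, with $\Pr(\tau=t)=(1-\gamma)\gamma^t$ for $t\ge0$. For a non-negative process $Y$ independent of $\tau$,
\[
\E\sum_t\gamma^tY_t=H\,\E Y_\tau,
\qquad
\E\sum_t\gamma^{t+1}Y_t=\E\sum_{t<\tau}Y_t .
\]
When stopping at $\tau$, we include the event $\{\tau\le t\}$ in the information at time $t$. Policies do not use it.

\begin{lemma}\label{lem:variance}
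Let $Y_t\in[0,1]$ and $d_t\ge0$ be adapted, with $Y_t\le1-\gamma+\gamma\E_tY_{t+1}+d_t$ for $t<t_0\le\infty$. Then
\[
\E\sum_{t<t_0}\gamma^{t+1}\Var_t(Y_{t+1})\le2+2\,\E\sum_{t<t_0}\gamma^td_t .
\]
\end{lemma}

\begin{proof}
The hypothesis gives $Y_t^2-(\gamma\E_tY_{t+1})^2\le2(1-\gamma+d_t)$. Since $\gamma^2\le\gamma$,
\[
\gamma\Var_t(Y_{t+1})\le\gamma\E_tY_{t+1}^2-Y_t^2+2(1-\gamma+d_t).
\]
Multiply by $\gamma^t$, take expectations and sum. The squares telescope to at most $\gamma^{t_0}$, and the constant terms sum to $2(1-\gamma^{t_0})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Values lie in $[0,1]$, so we may assume $\lambda\le1/2$. Fix any policy and put
\[
\CD=\E\sum_{t<\tau}|D_t(x_t)|,
\qquad
\Sigma=\E\sum_{t<\tau}\Var_t\bigl(\bV(s_{t+1})\bigr).
\]
Both are finite. By~\eqref{eq:step} and the orthogonality of martingale increments, $\E\|nD_\tau\|_2^2\le\Sigma$. Hence
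\[
\CD=\gamma H\,\E|D_\tau(x_\tau)|\le\lambda\sqrt\Sigma .
\]
Since $\bV(s_t)\ge\gamma P_0\bV(x_t)$, Lemma~\ref{lem:variance} applies to $Y_t=1-\bV(s_t)$ with $d_t=\gamma|D_t(x_t)|$, and gives $\Sigma\le2+2\CD$. Therefore $\CD^2\le2\lambda^2(1+\CD)$, so that $\CD\le\lambda^2+\lambda\sqrt{\lambda^2+2}\le2\lambda$. We record that, for every policy,
\begin{equation}\label{eq:moments}
\CD\le2\lambda,\qquad \E\|nD_\tau\|_2^2\le\Sigma\le4 .
\end{equation}
Now use~\eqref{eq:identity}. The upper bound follows from $A\ge0$, and the lower bound from $A(x_t)=0$ under $\bar\pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:memory}]
By~\eqref{eq:identity}, it suffices to show that
\begin{equation}\label{eq:goal}
\E\Bigl|nD_\tau(x_\tau)-\frac n{n_{x_\tau}}m_\tau(x_\tau)\Bigr|=O(\theta^{1/4}).
\end{equation}
Write $e_t,c_t,h_t$ for the values of $e,c,h$ at $(x_t,s_{t+1})$. Define
\[
X_t(x)=n\,(P_t-P_0)c(x,\cdot)(x),
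\qquad
M_t(x)=\sum_{j<t:\,x_j=x}h_j .
\]
The function $h(x,\cdot)$ has mean zero under $P_0(\cdot\mid x)$, and differs from $e(x,\cdot)-c(x,\cdot)$ by a constant. Consequently
\begin{equation}\label{eq:split}
nD_t(x)=X_t(x)+\frac n{n_x+\nu_t(x)}M_t(x).
\end{equation}
Also $\E_te_t=D_t(x_t)\in[-1,1]$, so~\eqref{eq:moments} gives
\begin{equation}\label{eq:energy}
\E\sum_{t<\tau}e_t^2\le\Sigma+\CD\le5 .
\end{equation}

\emph{Small surprises.} Let $\tau'$ be the minimum of $\tau$ and the first $t$ with $\sum_{j\le t}|D_j(x_j)|>1$. By Markov's inequality, $\Pr(\tau'<\tau)\le2\lambda$.

Fix a pair $x$ and put $F_t=\min\{\bV(s_t),P_0\bV(x)\}$. At every step, $P_0\bV(x_t)\le\bV(s_t)+1/H$. By concavity,
\[
\E_tF_{t+1}\le F_t+1/H+|D_t(x_t)| .
\]
If $x_t=x$, then $F_t\ge P_0\bV(x)-1/H$ and $F_{t+1}=P_0\bV(x)-e_t^-$, where $e_t^-=\max\{-e_t,0\}$. At such a step we have the stronger bound
\[
\E_tF_{t+1}\le F_t+1/H-\E_te_t^- .
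\]
On $\{j<\tau'\}$, sum these inequalities over $j\le t<\tau'$. We have $F_t\in[0,1]$ and $\E_j(\tau-j)=H$, and the terms $|D_t(x_t)|$ sum to at most one. So the conditional expectation of the sum of $e_t^-$ over visits to $x$ is at most $3$. Since $\E_t|e_t|=2\E_te_t^-+D_t(x_t)$,
\begin{equation}\label{eq:local}
\E_j\sum_{j\le t<\tau':\,x_t=x}|e_t|\le7 .
\end{equation}

Put $\sigma_t^2=\E_tc_t^2\le\min\{\E_te_t^2,\ \theta\E_t|e_t|\}$, and let $Q(x)$ be the sum of $\sigma_t^2$ over the times $t<\tau'$ with $x_t=x$. Expanding the square and using~\eqref{eq:local} and~\eqref{eq:energy},
\[
\E\sum_xQ(x)^2
\le2\,\E\sum_{j<\tau'}\sigma_j^2\;\E_j\!\!\sum_{j\le t<\tau':\,x_t=x_j}\!\!\sigma_t^2
\le70\,\theta .
\]
By~\eqref{eq:step}, the martingale $X(x)$ has increments of size at most $2\theta$, and its predictable variation at $\tau'$ is at most $Q(x)$. Proposition~\ref{prop:martingale}(b) yields
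\[
\E\sum_xX_{\tau'}(x)^4
=O\Bigl(\E\sum_xQ(x)^2+\theta^2\,\E\sum_xQ(x)\Bigr)=O(\theta).
\]
Hence $\E\|X_{\tau'}\|_\infty=O(\theta^{1/4})$.

\emph{Large surprises.} We have $|e-c|\le e^2/(4\theta)$. For $t\le n$ we also have $P_0\le2P_t$, and so $\E_t|h_t|\le3\E_te_t^2/(4\theta)$. Let $\tau''=\min\{\tau,\lfloor n\rfloor\}$. By~\eqref{eq:energy},
\[
\E\sum_{t<\tau''}|h_t|\le4/\theta .
\]
Let $\tilde m_t$ be the memory computed without the cap on its norm. Given $h_t$, its rounded version has expected absolute value $|h_t|$ and variance at most $\theta^2|h_t|$. It follows that
\[
\Pr(m_{\tau''}=\bot)\le\frac4{\theta R}=4\theta,
\qquad
\E\|\tilde m_{\tau''}-M_{\tau''}\|_2^2\le4\theta .
\]

\emph{Conclusion.} Let $B_0$ be the event that $\tau'<\tau$ or $\tau>n$. Then $\Pr(B_0)\le3\lambda$. The event $B=B_0\cup\{m_\tau=\bot\}$ has probability at most $4\theta+3\lambda\le5\theta$.

Outside $B$, equation~\eqref{eq:split} bounds the absolute value in~\eqref{eq:goal} by
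\[
\|X_{\tau'}\|_\infty+\|\tilde m_{\tau''}-M_{\tau''}\|_2+R\tau/n .
\]
This has expectation at most $O(\theta^{1/4})+2\sqrt\theta+R\lambda$. On $B$, the absolute value is at most $\|nD_\tau\|_2+R\,\mathbf 1_{B_0}$. By~\eqref{eq:moments} and Cauchy--Schwarz, this contributes at most $2\sqrt{5\theta}+3R\lambda$. As $R\lambda\le\theta$, we obtain~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
We have $|m(x)|/n_x\le R/n$ and $A\ge0$, and every state has an action with $A=0$. Hence $|G|\le R\lambda$. Rescale by setting
\[
W=\frac12+\frac G{2R\lambda},\qquad
\tilde r(x,m)=\frac12+\frac{\gamma n\,m(x)}{2Rn_x},\qquad
\tilde A=\frac A{2R\lambda}.
\]
Then $W$ and $\tilde r$ take values in $[0,1]$. Let $f_{x,m}(s')$ be the expectation of $W(s',m')$ over the rounding, where $m'$ is the memory that follows $m$ after the transition $(x,s')$. The Bellman equation becomes
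\begin{equation}\label{eq:bellman}
W(s,m)=\max_a\bigl\{(1-\gamma)\tilde r(x,m)-\tilde A(x)+\gamma P_0f_{x,m}(x)\bigr\}.
\end{equation}
Put $\eta=\theta^3$ and $t_0=\lceil H/\eta\rceil$. Then $\gamma^{t_0}\le\eta$, and the hypothesis gives $t_0\le2H/\eta\le n$. Write $W_t=W(s_t,m_t)$ and $D'_t=(P_t-P_0)f_{x_t,m_t}(x_t)$, and let
\[
\CD'=\E\sum_{t<t_0}\gamma^{t+1}|D'_t|,
\qquad
\Sigma'=\E\sum_{t<t_0}\gamma^{t+1}\Var_t(W_{t+1}).
\]

\emph{The total variance.} Under $\hat\pi$, Lemma~\ref{lem:variance} applies to $Y_t=W_t$ with $d_t=\gamma|D'_t|$. Under $\pi^*$, it applies to $Y_t=1-W_t$ with $d_t=\gamma|D'_t|+\tilde A(x_t)$. In the second case, \eqref{eq:identity}, \eqref{eq:moments} and Theorem~\ref{thm:mean} give $\E\sum_t\gamma^tA(x_t)\le4\lambda$, so that $\E\sum_t\gamma^t\tilde A(x_t)\le2/R\le1$. For both policies, therefore,
\begin{equation}\label{eq:sigma}
\Sigma'\le4+2\CD' .
\end{equation}

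\emph{The drift.} For each fixed $(x,m)$, the martingale $U_t=n(P_t-P_0)f_{x,m}(x)$ has increments of size at most one. For $j\le t\le n$ we have $P_j\le2P_t$, so a variance under $P_j$ is at most twice the corresponding variance under $P_t$. Thus
\[
\langle U\rangle_t\le2t\Var_{P_t(\cdot\mid x)}(f_{x,m}).
\]
When $(x,m)=(x_t,m_t)$, the last variance is at most $\Var_t(W_{t+1})$.

Let $K=\theta^{-4}$, $L=6K\log N$ and $u=\frac12\log L$. Since $|\CM|\le(2N+1)^K+1$, we have $2N|\CM|\le\exp(L)$. Let $\Phi_t$ be the sum of $\exp(\pm uU_t-\sqrt L\,\langle U\rangle_t)$ over both signs and all $(x,m)$. Proposition~\ref{prop:martingale}(a) and Jensen's inequality give $\E\log\Phi_t\le L$. Keeping a single term of $\Phi_t$ shows that, for $t<t_0$,
\[
un|D'_t|\le\log\Phi_t+2\sqrt L\,t_0\Var_t(W_{t+1}).
\]
Put $\rho=\lambda L/u$. The hypothesis gives
\[
\rho\le12K\lambda\,\frac{\log N}{\log\log N}\le\frac{\eta^2}{40}.
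\]
Summing over $t$ and using~\eqref{eq:sigma}, we find
\[
\CD'\le\rho+\frac{4\rho}\eta\,(4+2\CD')
\le\frac\eta{40}+\frac{2\eta}5+\frac{\CD'}5 .
\]
Hence $\CD'\le\eta$.

\emph{Conclusion.} Let
\[
\tilde J^\pi=\E\sum_t\gamma^t\bigl((1-\gamma)\tilde r(x_t,m_t)-\tilde A(x_t)\bigr)
=\frac12+\frac{J^\pi}{2R\lambda}.
\]
Telescope~\eqref{eq:bellman} up to time $t_0$. Under $\pi^*$ the later terms of $\tilde J$ sum to at most $\gamma^{t_0}$, so $\tilde J^{\pi^*}\le W_0+\CD'+\gamma^{t_0}$. Under $\hat\pi$ the maximum in~\eqref{eq:bellman} is attained before $t_0$ and the later terms are non-negative, so $\tilde J^{\hat\pi}\ge W_0-\CD'-\gamma^{t_0}$. Both errors are at most $2\eta$, and $2R\lambda\cdot2\eta=4\theta\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Take $C_\epsilon=480\,\theta^{-10}$, so that Lemmas~\ref{lem:memory} and~\ref{lem:transfer} both apply. They give
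\[
\hat V-O(\theta^{1/4})\lambda\le V^{\hat\pi}\le V^*\le\hat V+O(\theta^{1/4})\lambda .
\]
It suffices to choose $\theta$ of order $\epsilon^4$. The MDP in line~5 has $N^{O(\theta^{-4})}$ states and rational data of polynomial length, and is solved by linear programming.
\end{proof}

The proof of Theorem~\ref{thm:hard} uses the following gamble. Let $\kappa\ge1$, let $H$ be a multiple of $40$, and let $n=\kappa H$. A \emph{room} is a state that is left at each step with an unknown probability $p\sim\mathrm{Beta}(\kappa,n-\kappa)$. Let $T\ge1$ be the length of a stay, and put $z=Hp$. Then
\[
\phi:=\E[\gamma^T\mid p]=\frac{\gamma z}{1+\gamma z}.
\]
Write $\bar\phi=\E\phi$. Since $\E z=1$, concavity gives $\bar\phi\le1/2$. The \emph{edge} of a room is the posterior mean of $\phi-\bar\phi$. Let $\delta(t)$ be the edge after a single stay of length $t$, and define
\[
g=\E\bigl[\gamma^T\max\{\delta(T)-\lambda/40,\ 0\}\bigr].
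\]

\begin{lemma}\label{lem:room}
After $j$ completed stays the edge is at most $j\lambda$. Moreover, $\lambda/5000\le g\le\lambda$.
\end{lemma}

\begin{proof}
The function $\phi$ is increasing and $1$-Lipschitz in $z$. So if two laws of $z$ are stochastically ordered, their means of $\phi$ differ by at most the difference of their means of $z$. After $j$ stays the posterior is dominated by $\mathrm{Beta}(\kappa+j,n-\kappa)$. This law dominates the prior and raises the mean of $z$ by at most $jH/n$. That proves the first claim and the bound $g\le\lambda$.

Under the prior,
\[
\sigma^2:=\Var z=\frac{H-1}{n+1},
\qquad
\E(z-1)^3=2\sigma^2\,\frac{H-2}{n+2}\le2\sigma^2 .
\]
A stay of length one multiplies the prior density by $z$. Hence, by Cauchy--Schwarz,
\[
\delta(1)=\E[(z-1)\phi]
=\frac\gamma{1+\gamma}\,\E\frac{(z-1)^2}{1+\gamma z}
\ge\frac\gamma{1+\gamma}\cdot\frac{\sigma^4}{\E[(z-1)^2(1+z)]}
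\ge\frac\gamma{1+\gamma}\cdot\frac{\sigma^2}4 .
\]
Since $n\ge H\ge40$, this is at least $\lambda/10$.

The posterior after a stay of length $t$ decreases stochastically with $t$, and its mean of $z$ is $H(\kappa+1)/(n+t)$. Thus $\delta(t)\ge\delta(1)-2t/n\ge\lambda/20$ for $t\le H/40$. During these steps the predictive probability of leaving is at least $1/(2H)$, so $\Pr(T\le H/40)\ge1-\exp(-1/80)\ge1/100$. On this event $\gamma^T\ge39/40$. The lower bound on $g$ follows.
\end{proof}

\begin{remark}\label{rem:tight}
Take a room with reward zero, followed by an absorbing state with reward one. Then
\[
\bV(s_0)-V^*=\frac\gamma{1+\gamma}-\bar\phi=\frac\gamma{1+\gamma}\,\delta(1)\ge\frac\lambda{25}.
\]
So the order of Theorem~\ref{thm:mean} cannot be improved.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from the problem in Proposition~\ref{prop:ssat}. Let the formula have length $\ell$ and $v$ variables. Fix a small absolute rational constant $b\le1/20$, to be chosen at the end. By repeating all clauses equally often, we may assume that there are at least $1/b$ of them. Put
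\[
k=\lceil\kappa/b\rceil+1,\qquad n=\kappa H,\qquad Z=\lceil Hk/b\rceil,
\]
where $H=O(vk/b^2)$ is a sufficiently large multiple of $40$. In particular, $v(2k+2)+4\le bH$.

\emph{The construction.} For now, rewards lie in $[-1,1]$. They are zero except in absorbing states, so absorption at time $t$ in a state of reward $w$ is worth $\gamma^tw$. A \emph{coin} is a transition with known probabilities. Coins will later be replaced by Dirichlet transitions. The states are as follows.

\begin{itemize}
\item There is a \emph{variable state} for each variable, and $s_0$ is the first of them. From it the agent moves to the lock of one of the variable's two literals. The agent chooses the literal if the variable is existential, and a fair coin chooses it otherwise.

\item The \emph{lock} of a literal $y$ has two actions. One moves to the next variable state, or to the lottery if there is none. The other \emph{draws} one of the key states $(y,i)$, $1\le i\le Z$. The drawing action has Dirichlet parameter $n/Z$ on each of these states.

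\item The \emph{lottery} moves by a coin to a uniformly random \emph{clause state}.

\item There is a room $(C,y,I)$ for each clause $C$, literal $y\in C$ and set $I\subseteq\{1,\dots,Z\}$ with $|I|\le k$. On leaving it, the agent reaches an exit state of that room. There a coin sends it to the lock of $y$ with probability $b$, and otherwise absorbs it with reward $1$.

\item At the clause state $C$, the agent must make a \emph{free entry} to a room $(C,y,I)$ of its choice.

\item At the key state $(y,i)$, the agent may return to the lock of $y$, or make a \emph{toll entry} to any room $(C,y,I)$ with $i\in I$.
\end{itemize}

An entry is a fair coin. It either puts the agent in the room, or absorbs it with reward $-\gamma(1-b)(\bar\phi+\chi)$. Here $\chi=0$ for a free entry and $\chi=\lambda/40$ for a toll entry. Any surplus action at a non-absorbing state leads to absorption with reward $-1$, and can be ignored.

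Suppose that the $i$-th entry is made at time $t_i$, with toll $\chi_i$, to a room whose edge is then $\delta_i$. Given the history, the absorptions that this entry can cause are worth
\[
\tfrac12(1-b)\,\gamma^{t_i+2}\bigl[(\bar\phi+\delta_i)-(\bar\phi+\chi_i)\bigr].
\]
With $\omega=\gamma^2(1-b)/2\ge1/4$, we obtain
\begin{equation}\label{eq:entries}
V^\pi=\omega\,\E\sum_i\gamma^{t_i}(\delta_i-\chi_i).
\end{equation}
After an entry, the agent gets back to a lock with probability $b/2$, independently of the length of its stay. So there is an $i$-th entry with probability at most $(b/2)^{i-1}$. We claim that
\begin{equation}\label{eq:reduction}
\Bigl|\frac{2V^*}{\omega b}-g\cdot\val\Bigr|\le4b\lambda .
\end{equation}

\emph{The upper bound.} By Lemma~\ref{lem:room}, the terms with $i\ge3$ contribute at most
\[
\lambda\sum_{j\ge2}j(b/2)^j\le b^2\lambda
\]
to the expectation in~\eqref{eq:entries}. The first entry has $\delta_1=0$. If it is a toll entry, the first two terms have conditional expectation at most $\gamma^{t_1}(-\lambda/40+b\lambda/2)\le0$.

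Suppose instead that the first entry is a free entry to $(C,y,I)$. By then the agent has visited exactly one lock of each variable. Call these literals true. The key draws are independent of the coins, so they amount to private randomness in the assignment game. Hence the probability that the first entry is free and $y$ is true is at most $\val$.

Condition on the agent's return to the lock, after a stay of length $T$. The second term of~\eqref{eq:entries} can be positive only if the second entry is to the same room. There are three ways in which this can happen.
\begin{enumerate}
\item The entry is free. The next lottery must then choose $C$ again, which has probability at most $b$. This contributes at most $b\lambda$.
\item The entry is by toll and $y$ is false. The lock of $y$ has not been used before, so its sequence of draws is independent of the history, and each draw is marginally uniform. The entry requires a draw in $I$. This contributes at most $\lambda\sum_{j\ge1}\gamma^jk/Z\le b\lambda$.
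\item The entry is by toll and $y$ is true. This contributes at most $\gamma^T\max\{\delta(T)-\lambda/40,0\}$, whose mean is $g$.
\end{enumerate}
Altogether, $V^*\le\omega\bigl[\tfrac b2(g\cdot\val+2b\lambda)+b^2\lambda\bigr]$.

\emph{The lower bound.} The agent plays an optimal strategy for the formula, and draws $k$ times at each lock on its way. It reaches a clause at time $t_1=v(2k+2)+1$. If the clause has a true literal $y$, the agent enters the room whose set $I$ consists of the keys drawn at $y$. Otherwise it enters any room. If it gets back to the lock of a true literal and $\delta(T)>\lambda/40$, it draws until it obtains a key in $I$, and enters the same room by toll. It makes no other entries, which it can arrange by drawing and returning for ever.

After the first $k$ draws, the probability $q$ that a draw falls in $I$ has a Beta posterior. Its first parameter is at least $k$ and its second is at most $n$. The number $T'$ of further draws needed is independent of $T$, and
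\[
\E T'=\E[1/q]\le1+\frac n{k-1}\le1+bH .
\]
The delay $t_2-T=t_1+2T'+1$ therefore has mean at most $3bH$. Using $\gamma^t\ge1-t/H$ in~\eqref{eq:entries}, we get $V^*\ge\omega\,\tfrac b2\,(1-3b)\,g\cdot\val$. As $g\le\lambda$, this proves~\eqref{eq:reduction}.

\emph{Meeting the input format.} Give each deterministic transition the single parameter $n$. Replace each coin by a Dirichlet transition with the same mean and total count $n$. After $j$ uses, its predictive distribution is within $j/n$ of the coin in total variation. With the original coins, a trajectory with $E$ entries makes at most $(v+3)(E+1)$ tosses and uses each coin at most $E+1$ times. Since $E$ has a geometric tail, the two models can be coupled under any policy so that they differ with probability $O(v/n)=O(\lambda v/H)$. By the choice of $H$, values change by at most $b^2\lambda$.

The lengths of the first two stays in a room have explicit rational probabilities. Truncating the discounted series after $O(H\log n)$ terms, we can compute $\bar\phi$ and $g$ within $b^2\lambda$ in time polynomial in $n$. Using this approximation of $\bar\phi$ in the rewards changes values by at most $b^2\lambda$.

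By~\eqref{eq:reduction} and $g\ge\lambda/5000$, an estimate of the resulting optimal value within $b^2\lambda$ determines $\val$ within $O(b)$. Choose $b$ so that this is less than the constant $\epsilon_0$ of Proposition~\ref{prop:ssat}. Mapping the rewards affinely onto $[0,1]$ halves all differences, so the required accuracy becomes $b^2\lambda/2$. Put $c_0=b^2/6$.

For branch selection, add a new root of reward zero with two choices: move to $s_0$, or be absorbed with reward $w$. A branch with regret at most $c_0\lambda$ is the first choice if $w<V^*-2c_0\lambda$, and the second if $w>V^*+2c_0\lambda$. Trying all $w$ in a grid of spacing $c_0\lambda$ locates $V^*$ within $3c_0\lambda=b^2\lambda/2$.

\emph{Size.} The instance has $(\ell\kappa)^{O(\kappa)}$ states and actions, and can be written down in time $(\ell\kappa)^{O(\kappa)}$. For fixed $\kappa$ this is polynomial, which proves~(a).

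For~(b), fix $\alpha>0$ and put $N=4^{\lceil\ell^\alpha\rceil}$ and $\kappa=\kappa(N)$. Then $\log(\ell\kappa)$ is at most a constant, depending on $\alpha$, times $\log\log N$. Hence $\kappa\log(\ell\kappa)=o(\log N)$. For large $\ell$ we can therefore pad the instance to exactly $\sqrt N$ states and $\sqrt N$ actions. A polynomial-time algorithm for either task then approximates $\val$ within $\epsilon_0$ in time polynomial in $N$. Since $\alpha$ is arbitrary and this approximation problem is PSPACE-hard, the claim follows.
\end{proof}

\section{Results used from the literature}

For a martingale $U$ with $U_0=0$, write $\langle U\rangle_t=\sum_{j<t}\E_j(U_{j+1}-U_j)^2$.

\begin{proposition}\label{prop:martingale}
(a) \textup{(Freedman~\cite{freedman})} If the increments of $U$ are at most one in absolute value, then for every $u>0$,
\[
\E\exp\bigl(uU_t-(\exp(u)-1-u)\langle U\rangle_t\bigr)\le1 .
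\]
(b) \textup{(Burkholder~\cite{burkholder})} For every martingale with $U_0=0$,
\[
\E\sup_tU_t^4=O\Bigl(\E\langle U\rangle_\infty^2+\E\sum_j(U_{j+1}-U_j)^4\Bigr).
\]
\end{proposition}

A \emph{stochastic formula} is a CNF formula with non-empty clauses, whose variables are set in a fixed order. Each variable is either existential, and set by a player who has seen the earlier values, or random, and set by a fair coin. Let $\val$ be the largest expected fraction of satisfied clauses that the player can achieve.

\begin{proposition}[Condon, Feigenbaum, Lund and Shor~\cite{cfls}]\label{prop:ssat}
There is a constant $\epsilon_0>0$ such that approximating $\val$ within $\epsilon_0$ is PSPACE-hard.
\end{proposition}

Their theorem on MAX SSAT is stated for a constant approximation ratio. The additive form follows because $\val\ge1/2$.

\end{document}
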